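# A Short Proof of the Error Bound for Backward-Clustered Online Pricing, with the Correct Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content provider can pay drivers to sample $N$ paths and so control their maximum age of information (AoI). Li and Duan price these samples by a backward-clustered algorithm, and bound its error in terms of an unspecified increasing function $g(N)$. We give a short, self-contained proof of their bound with an explicit $g$, neglecting price rounding as they do. The proof shows that clustering is exact until every stale path has been sampled, and that the zero price controls everything afterwards. For a fixed discount factor $\rho$ and a fixed range of travel delays, we obtain $g(N)=N-\log_{1/\rho}N+O(1)$, under a condition on the ages that holds automatically after a warm-up period. This is optimal up to the additive constant. In particular, the bound is false if $g(N)$ is taken to be the updating cycle, as the original proof suggests. Changing one line of the algorithm makes it true with the guaranteed cycle length as exponent.

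**Index Terms:** Age of information, online pricing, state clustering, approximation error.

## I. Introduction

Navigation and review platforms rely on drivers for fresh reports about roads. Drivers avoid detours unless they are paid, so a provider must weigh its payments against the age of information (AoI) [2] on the less travelled paths.

Several works study which source to update. For example, [4] shows that serving the oldest source first produces a round-robin order, and [5] proves this rule optimal for the time-averaged maximum AoI over erasure channels. However, updates in these models need no payment. Payments are studied in [3], for a single source.

The closest work is that of Li and Duan [1], who price $N$ paths online over a horizon $T$ with discount factor $\rho$. Their Algorithm 3 clusters all future states that have the same number of samples. Let $D$ be the largest travel delay, and let $L=T-D-t$ be the remaining horizon at time $t$. Their main result [1, Theorem 2] states that the algorithm takes time $O((T-D)^2\log_2(D/\varepsilon))$ at price precision $\varepsilon$, and that its cost $\hat C_t$ and the optimal cost $C_t^*$ satisfy

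$$
|\hat C_t-C_t^*|<\frac{\rho^{g(N)+1}-\rho^{L+1}}{(1-\rho)^2}. \tag{1}
$$

No formula for $g$ is given. The proof describes it as an increasing function that measures the cycle after which a path is sampled again.

That proof, the only one we know of, passes the error through the first-order conditions of two dynamic programs. A complete proof faces two challenges.

- *Clustered ages are not upper bounds.* The argument in [1] assumes that clustering enlarges ages. Yet a single path sampled only in the first slot has age $D+k-1$ after $k$ slots, while its cluster records $D+k/2$.
- *The exponent must be determined.* The last step in [1] equates $\rho\sum_{n=g}^{L}n\rho^n$ with the right side of (1), which already fails at $L=g\ge1$. Moreover, (1) can hold only when $L>g$.

Our contributions are as follows.

- *A short proof for the unchanged algorithm.* Theorem 1 proves (1) with an explicit $g$ whenever $L>g$, and shows that the error is zero otherwise. It allows unequal delays and recomputation in every slot. The error analysis needs no first-order condition, no monotonicity of the cost functions and no uniqueness of prices. The running time holds for regular cost distributions and input sorted by age.
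- *Limits on the exponent.* Our $g$ depends on $\rho$ and is logarithmically smaller than the cycle. It grows with $N$ for a fixed delay range, under a mild condition on the ages. Proposition 3 shows that the dependence on $\rho$, the logarithm and some condition on the ages are all necessary.
- *The cycle as exponent.* Theorem 2 changes one line of the algorithm and proves (1) with the guaranteed cycle length as exponent. For equal delays this is $g(N)=N$.

Three ideas are borrowed. The service order in Proposition 2 is a variant of the round-robin observation in [4, Lemma 2]. The passage from approximate values to the loss of a greedy policy is the standard argument presented by Singh and Yee [6], who credit Bertsekas; see [7] for state aggregation. The replanning step in Theorem 2 is the cost-improvement argument for rollout algorithms [8]. We prove each in the form needed, and use no result of [1].

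Section II gives the model and the algorithm. Sections III and IV prove the main theorem. Section V examines the exponent, and Section VI concludes.

## II. System Model and Problem Formulation

We use the multi-path model of [1, Section V] with shorter notation.

### A. Drivers' arrivals and costs

Path $i\in\{1,\dots,N\}$ has an integer delay $D_i\ge1$. Write $D=\max_iD_i$ and $d=\min_iD_i$. The *age* $a_i$ of path $i$ at time $t$ is its foreseen AoI $A_i(t+D_i)$. It is an integer, and $a_i\ge D_i$ because a report takes $D_i$ slots to arrive.

At most one driver arrives per slot. Let $s\in\{0,1\}$ record whether one arrived in the previous slot. The current arrival probability is $\lambda_s$, where $\lambda_0=\alpha$ and $\lambda_1=1-\beta$. A driver offered $p\in[0,D_i]$ for path $i$ accepts with probability $F(p/D_i)$, where $F$ is a continuous distribution function on $[0,1]$ with $F(0)=0$. In the next slot, a sampled path $i$ has age $D_i$, and every other age has increased by one.

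The following assumption from [1] is needed only for the price search.

**Assumption 1.** On $(0,1]$, the density $F'$ is positive and $H(x)=x+F(x)/F'(x)$ is increasing.

### B. Online pricing as a dynamic program

In state $S=(a,s)$, the provider prices a path $i$ of largest age, called the *target*. Ties always go to the smallest index. With $S'$ denoting the next state,

$$
\begin{aligned}
Q_t(S,p)&=a_i+\lambda_sF(p/D_i)\,p+\rho\,\mathbb E_p\big[C^*_{t+1}(S')\big],\\
C_t^*(S)&=\min_{0\le p\le D_i}Q_t(S,p),\qquad C^*_{T-D}(S)=\max_i a_i .
\end{aligned} \tag{2}
$$

This optimum, over policies that price an oldest path, is the benchmark in [1, Theorem 2].

### C. Backward-clustered computation

Called at time $t$ in state $S$, Algorithm 3 of [1] builds a table. Its cluster $(k,j,s)$ stands for slot $t+k$ after $j$ further samples, where $0\le j\le k\le L$.

1. Set $a^{k,0}_i=a_i+k$ for all $i$. For $j<k$, obtain $a^{k,j+1}$ from $a^{k,j}$ by replacing the age of its target $i$ with
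$$
D_i+\frac{k-j}{2}. \tag{3}
$$
2. Solve recursion (2) on the clusters, using the ages $a^{k,j}$. The successor of $(k,j,s)$ is $(k+1,j,0)$ after no arrival, $(k+1,j,1)$ after a refusal, and $(k+1,j+1,1)$ after a sample.
3. Return a price $\tilde p$ minimizing the objective $\tilde Q_t(S,p)$ at the root $(0,0,s)$.

Let $\tilde C_t(S)=\tilde Q_t(S,\tilde p)$ be the table's own value. Let $\hat C_t(S)$ be the true expected cost of calling the algorithm afresh in every slot and offering the price it returns. As in [1], error bounds refer to exact minimization over prices. Remark 1 accounts for rounding.

## III. Structural Properties of the Clustered Program

Call path $i$ *stale* if $a_i\ge D$. A path of delay $D$ is always stale.

Call a state *staggered* if the numbers $a_i-D_i$ of its non-stale paths are distinct. These numbers count the slots since each path was last sampled, and no two paths are sampled together. Hence every state at a time $t\ge D-d$ is staggered, since paths never sampled are stale by then. With equal delays, all states are staggered. For the current state $S$, define

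$$
m=\begin{cases}\max\{1,\;N-(D-d)\},&\text{if $S$ is staggered},\\ 1,&\text{otherwise}.\end{cases} \tag{4}
$$

**Proposition 1.** *The state $S$ and every state reachable from it have at least $m$ stale paths.*

*Proof.* This is clear if $m=1$. A staggered state stays staggered, because each step resets at most one number $a_i-D_i$ to zero and increases the others by one. Its non-stale paths have distinct numbers in $\{0,\dots,D-d-1\}$, so there are at most $D-d$ of them. ∎

The next proposition is the core of the proof.

**Proposition 2.** *If $L\ge1$ and $S$ has $\mu$ stale paths, then for every price $p$,*

$$
|\tilde Q_t(S,p)-Q_t(S,p)|\le\sum_{n=\mu}^{L}n\rho^n. \tag{5}
$$

*Proof.* In slot $t+k$, a stale path of $S$ that has not yet been sampled has age $a_i+k\ge D+k$. Every other path has age below $D+k$. Both statements hold in the true system and in the table, so both serve the $\mu$ stale paths first, in the same order. Until the $\mu$-th sample, they therefore have the same immediate costs and transition probabilities at every price.

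After that sample, the largest age in any slot $t+n$ lies in $[D,D+n]$ in both systems. Suppose the $\mu$-th sample is taken just before slot $t+k$, so that $k\ge\mu$. Both optimal costs from that slot on, discounted to time $t$, then lie in

$$
\Big[\sum_{n=k}^L\rho^nD,\ \ \sum_{n=k}^L\rho^n(D+n)\Big].
$$

The lower bound holds because payments are nonnegative, and the upper bound because the provider may offer zero throughout. So the two costs differ by at most the right side of (5).

Now induct backward over the histories with fewer than $\mu$ samples, with all costs discounted to time $t$. Their terminal costs agree. Each step adds the same immediate cost, averages with the same probabilities and minimizes over the same prices. None of these operations increases the largest difference. Omitting the minimization at the root gives (5). ∎

The proof never asks which paths are served after the stale ones, which is why unequal delays cause no difficulty. It also shows that two samples of the same path are at least $m$ slots apart. Thus $m$ is a guaranteed length of the updating cycle.

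## IV. Complexity and Approximation Error

Define $g$ by $\rho^{g+1}=2(1-\rho)\sum_{n\ge m}n\rho^n$. The sum decreases with $m$, so $g$ strictly increases with $m$. Explicitly,

$$
g=m-1-\log_{1/\rho}\Big(2m+\frac{2\rho}{1-\rho}\Big), \tag{6}
$$

which can be negative when $m$ is small.

**Theorem 1.** *Consider the algorithm of Section II-C at any time $t\le T-D$ and in any state $S$.*

*(a) With exact price minimization,*

$$
0\le\hat C_t(S)-C_t^*(S)\le\frac{2}{1-\rho}\sum_{n=m}^Ln\rho^n. \tag{7}
$$

*With $g$ as in (6), inequality (1) holds if $L>g$, and the error is zero otherwise. The bound (1) increases with $T$. For staggered states and fixed $\rho,d,D$, it strictly decreases with $N$ once $N>D-d$.*

*(b) Under Assumption 1, given the paths sorted by age, a call at precision $\varepsilon\le1/2$ takes $O((T-D)^2\log_2(D/\varepsilon))$ arithmetic operations and evaluations of $F$ and $H$, independently of $N$.*

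*Proof.* (a) Put $E=\sum_{n=m}^Ln\rho^n$, and let $p^*$ be an optimal price. By Propositions 1 and 2,

$$
Q_t(S,\tilde p)\le\tilde Q_t(S,\tilde p)+E\le\tilde Q_t(S,p^*)+E\le C_t^*(S)+2E .
$$

The same bound holds at every later call, since the horizon is shorter and at least $m$ paths are stale. Moreover,

$$
\hat C_t(S)-C_t^*(S)=Q_t(S,\tilde p)-C_t^*(S)+\rho\,\mathbb E_{\tilde p}\big[\hat C_{t+1}(S')-C^*_{t+1}(S')\big].
$$

Iterating to the last slot, where the error is zero, gives (7).

If $L<m$, and in particular if $L\le g$, then $E=0$. If $L\ge m$, then

$$
2(1-\rho)E=\rho^{g+1}-2(1-\rho)\sum_{n>L}n\rho^n<\rho^{g+1}-\rho^{L+1},
$$

and division by $(1-\rho)^2$ gives (1). The monotonicity claims follow because $L$ increases with $T$ and $g$ increases with $m$.

(b) There are $O(L^2)$ clusters. At each one, the price minimizes $F(p/D_i)(p-z)$. Here $z$ is $\rho$ times the table value after a refusal minus $\rho$ times the value after a sample. The derivative has the sign of $H(p/D_i)-z/D_i$, so bisection takes $O(\log_2(D/\varepsilon))$ steps.

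The targets can be found without writing out the vectors $a^{k,j}$. For each $k$, keep a pointer into the sorted input, and one queue of reset paths for each delay value encountered. Each queue is sorted, because (3) decreases with $j$. A heap on the at most $D$ queue heads gives each target in $O(\log_2(2D))$ steps. ∎

The input convention in (b) is needed for any claim of independence from $N$, since finding the oldest path in an unsorted list already requires reading all $N$ ages.

**Remark 1 (rounding).** Let the search return zero if $z\le0$, and round upward otherwise. In the second case the exact minimizer $p_0$ is at most $z$. For $p_0\le p\le p_0+\varepsilon$ we then have

$$
F(p/D_i)(p-z)\le F(p_0/D_i)(p_0-z)+\varepsilon .
$$

Each minimization thus loses at most $\varepsilon$, and each call at most $\varepsilon/(1-\rho)$. Rounding adds at most $\varepsilon/(1-\rho)^2$ to (7).

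**Remark 2 (other meanings of the cost).** One could read $\hat C_t$ in [1] as the table value $\tilde C_t(S)$, or as the cost $Q_t(S,\tilde p)$ of using the returned price once. These are within $E$ and $2E$ of $C_t^*(S)$, respectively, so Theorem 1 gives (1) for them too.

## V. The Updating Cycle as Exponent

The proof of the main theorem is complete. We now show why (6) cannot be replaced by the updating cycle, and how to change the algorithm so that it can.

### A. Limits of the original algorithm

**Proposition 3.** *For the algorithm of Section II-C, there are instances satisfying Assumption 1 with the following errors $\hat C_t-C_t^*$.*

*(a) For each fixed $\rho$ and all large $N$, an instance with unit delays has error at least $N\rho^N/4$.*

*(b) For each $N$ and each real $\gamma$, an instance with equal delays, some $\rho<1$ and $L>\gamma$ has error above $\rho^{\gamma+1}/(1-\rho)^2$.*

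*(c) For each $\rho$ and each $N\ge3$, a non-staggered instance with delays in $\{1,2\}$ has error $\rho^2/32$.*

*Proof.* For (a) and (b), take $F(x)=x^\kappa$, so that $H(x)=(1+1/\kappa)x$. For $z>0$, the minimizer of $F(p/D)(p-z)$ is $\min\{D,\kappa z/(\kappa+1)\}$. For all $z$, the minimum is within $D/\kappa$ of $\min\{0,D-z\}$. As $\kappa\to\infty$, all finite-horizon values therefore converge to those of a *fixed-fee problem*, in which an arriving driver can be hired for exactly $D$. If $z>D$ in that problem, the price is $D$ for all large $\kappa$.

(a) Let $\alpha=1$, $\beta=0$, $L=N$, and let all ages equal $A$. In the fixed-fee problem, sampling in all $N$ slots costs $\sigma=\sum_{k<N}\rho^k$. Choose the integer $A$ so that

$$
\rho^N(A+N/2-2)\le\sigma<\rho^N(A+N/2-1).
$$

Then $A\ge1$, because $\sigma>N\rho^N$.

The largest age in slot $t+k$ is $A+k$, unless $k=N$ and all $N$ paths have been sampled. In that case it is $N$ in the true system and $1+N/2$ in the table. So the table values a full round at $\rho^N(A+N/2-1)>\sigma$, and the algorithm offers $\tilde p=1$ for large $\kappa$. The true value of the round is only $\rho^NA$. The error is at least $Q_t(S,1)-Q_t(S,0)$, which converges to

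$$
\min\{1,\ \sigma-\rho^NA\}\ge\min\{1,\ \rho^N(N/2-2)\}.
$$

For large $N$, this exceeds $N\rho^N/4$.

(b) Put $c=1/(4N)$. Choose $q=1-\beta<1$ and an integer $K$ with $q^N>1/2$ and $c\sum_{h=1}^Kq^h>3$. Let $s=1$ and $\alpha=0$, so that drivers arrive in a single burst of geometric length. With $\delta=1-\rho$, let $L=\lceil\delta^{-2}\rceil$, and let all delays and ages equal $D=\lceil c\delta^{-2}\rceil$.

In the fixed-fee problem, subtract $D$ from every age, multiply all costs by $\delta^2$, and let $\delta\to0$. A sample then costs $c$. The largest age in cluster $(k,j,s)$ exceeds $D$ by $k$ if $j<N$, and by $(k-j+N)/2$ otherwise. The slots after the burst therefore cost $1$ if $j<N$, and $1/2$ otherwise. For fixed $k$, the table value at $(k,j,1)$ tends to $v_j$, where

$$
v_j=\tfrac12\quad(j\ge N),\qquad v_j=\beta+q\min\{v_j,\ c+v_{j+1}\}\quad(j<N).
$$

Indeed, all limit points lie in $[0,1]$, and each backward step contracts their deviation from these values by the factor $q$.

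Buying every remaining sample shows that $c+v_1\le Nc+1-q^{N-1}/2<1$. If $v_0\le c+v_1$, the recursion would give $v_0=1$, a contradiction. Hence $v_0-v_1>c$, and the algorithm strictly prefers to buy when $\delta$ is small.

The same limits apply to each of the first $K$ calls during the burst, since the ages then exceed $D$ by at most $K$. So for small $\delta$, the algorithm's normalized expected payments exceed $3$, while always offering zero costs less than $1$. The error exceeds $2/\delta^2$, which is above $\rho^{\gamma+1}/\delta^2$ for small $\delta$. Fix such a $\delta$. The $K$ strict preferences persist for large finite $\kappa$, and also for small $\alpha>0$.

(c) Let $F(x)=x$, $\lambda_s=1$, $L=1$, $a_1=D_1=2$, and $a_i=D_i=1$ for $i>1$. A sample lowers the final maximum age by $1$ in the true system and by $1/2$ in the table. Up to a constant, the true objective is $p(p-\rho)/2$. The algorithm offers $\rho/4$ instead of $\rho/2$, and loses $\rho^2/32$. ∎

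By (a), any exponent for which (1) covers all nonzero errors satisfies $g(N)\le N-\log_{1/\rho}N+O(1)$ for fixed $\rho$. This matches (6). By (b), no exponent independent of $\rho$ works, and in particular the cycle length $N$ does not. By (c), the error need not vanish as $N$ grows if the initial ages are arbitrary.

### B. Enlarging the clustered ages

The discussion in [1] treats clustered ages as enlargements of the true ones. To make them so, replace (3) with

$$
D+k-1. \tag{8}
$$

**Theorem 2.** *With rule (8) and exact price minimization, in every state,*

$$
0\le\hat C_t(S)-C_t^*(S)\le\sum_{n=m}^L(n-m)\rho^n. \tag{9}
$$

*Hence (1) holds with $g=m$ if $L>m$, and the error is zero otherwise. Theorem 1(b) continues to hold.*

*Proof.* Let $S$ have $\mu\ge m$ stale paths. As in Proposition 2, the table and the true system agree until the $\mu$-th sample. Afterwards, the table's largest age in slot $t+n$ is exactly $D+n-1$, so its optimal price is zero. Only clusters with $j<\mu$ need a search, and their targets are read from the sorted input. This gives the running time.

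After the $\mu$-th sample, the true largest age is at least $D+m-1$. This is clear if $m=1$. Otherwise $S$ is staggered, and we consider each age minus its path's delay in slot $t+n$. For paths sampled since time $t$, these numbers are distinct and below $n$. For the other paths, which were not stale in $S$, they are distinct and at least $n$. One of the $N$ numbers is thus at least $N-1$, giving an age of at least $d+N-1=D+m-1$. The backward induction of Proposition 2 now yields

$$
\tilde C_t(S)\le C_t^*(S)+\sum_{n=m}^L(n-m)\rho^n .
$$

It remains to show that $\hat C_t\le\tilde C_t$. Let $S'$ be a successor of $S$. In the table built at $S'$, the remaining stale paths of $S$ have age at least $D+n$ in slot $t+n$ until they are served. All other entries are at most $D+n-1$. The new table thus agrees with the old one until those paths are served, and at zero price it costs no more afterwards. Hence $\tilde C_{t+1}(S')$ is at most the old table's value at the corresponding cluster, and

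$$
\tilde C_t(S)\ge a_i+\lambda_sF(\tilde p/D_i)\,\tilde p+\rho\,\mathbb E_{\tilde p}\big[\tilde C_{t+1}(S')\big].
$$

Since $\hat C$ satisfies this relation with equality and has the same terminal values, backward induction gives $\hat C_t\le\tilde C_t$. This proves (9). Finally, for $L>m$,

$$
\sum_{n=m}^L(n-m)\rho^n=\sum_{r=m+1}^L\sum_{n=r}^L\rho^n<\sum_{r=m+1}^L\frac{\rho^r}{1-\rho}=\frac{\rho^{m+1}-\rho^{L+1}}{(1-\rho)^2}.\qquad∎
$$

## VI. Conclusion

The error bound of Li and Duan follows from one comparison: the clustered program is exact until the stale paths have been served, and the zero price confines both continuation costs to a short interval. For staggered states, a fixed discount factor and a fixed delay range, this gives the exponent $N-\log_{1/\rho}N+O(1)$, which is best possible for their algorithm up to the additive constant. Enlarging the clustered ages raises the exponent to the guaranteed cycle length.

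All these results compare against the best policy that prices an oldest path. It would be interesting to extend the argument to random delays and to the sum of the ages.
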